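# On the blessing of dimensionality for a matrix exponential derivative approximation, with application to non-symmetric heavy-tailed generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Didier, Glatt-Holtz, Holbrook, Magee and Suchard proved that a cheap corrected approximation to the derivative of $e^{tQ}$ becomes accurate as the dimension $d$ grows, provided that the rate matrix $Q$ is symmetric with iid sub-exponential rates. We treat non-symmetric matrices whose rates are iid copies of a variable $X\ge0$ that is not identically zero. With no moment assumption, the error tends to zero almost surely, uniformly in time, although no rate of convergence is valid for all laws. If $\mu=\mathbb EX$ is finite, then at each fixed $t>0$ the almost sure upper limit of $d$ times the error is $\sqrt N/\mu$. Here $N\le\infty$ is the least positive integer $n$ with $\sum_k(k\,\mathbb P(X>k))^n<\infty$. Thus, among laws with finite mean, the rate $1/d$ holds almost surely if and only if some moment of order greater than one is finite. For folded standard Cauchy rates and fixed $t>0$, the error is asymptotic in probability to $\pi/(2d\sqrt{\log d\,\log\log d})$.

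*Continuous-time Markov chains | Matrix exponential | Heavy tails | Random matrix theory*

**Significance Statement.** Approximate gradients make large Markov models easier to fit. A known guarantee that their accuracy improves with dimension assumes symmetric, light-tailed rates, yet simulations suggest that neither assumption is needed. We confirm this for independent rates with any common non-zero law. For laws with finite mean, we also find the exact factor by which heavy tails enlarge the fixed-time error in the upper limit.

---

A continuous-time Markov chain on $d$ states is specified by a rate matrix $Q=(q_{ij})$ with non-negative off-diagonal entries and zero row sums. Write $\mathcal R(d)$ for the set of such matrices, and $P_t=e^{tQ}$. Gradient-based inference for $Q$ repeatedly needs the directional derivative

$$\nabla_Je^{tQ}=\int_0^tP_{t-s}JP_s\,ds. \tag{1}$$

Magee et al. [2] replaced (1) by $tP_tJ$ to speed up phylogenetic computations. Didier et al. [1] identified the leading error of that substitute and proposed the correction

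$$\widehat\nabla_Je^{tQ}=tP_tJ-t\,\Pi J(I-\Pi). \tag{2}$$

Here $\Pi=\mathbf 1\boldsymbol\pi$, where the row vector $\boldsymbol\pi$ is the stationary law. In the notation of [1], $\Pi=I-Q^+Q$. We study the worst-case error

$$\Delta(t)=\sup_{J\ne0}\frac{\|\nabla_Je^{tQ}-\widehat\nabla_Je^{tQ}\|_*}{\|J\|_*}, \tag{3}$$

where $\|\cdot\|_*$ is the operator norm or the Frobenius norm. All our results hold for both choices.

The "blessing of dimensionality" of [1, Theorems 2 and 3, Corollary 1] concerns symmetric $Q$ with iid sub-exponential rates of mean $\mu$. At fixed $t>0$ it bounds $\Delta(t)$ by $(2+o(1))/(\mu d)$ in operator norm and by $(2+o(1))/(\mu\sqrt d)$ in Frobenius norm. Its probabilistic input is that all non-zero singular values of $Q$ are asymptotic to $\mu d$. For non-symmetric, non-identically distributed and Cauchy rates, the evidence on $\Delta$ in [1, Figure 1] is numerical.

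Theorem 1 below gives deterministic estimates that need neither symmetry nor information on eigenvectors. The other three theorems concern non-symmetric matrices with iid rates. Theorem 2 determines $\limsup_d d\,\Delta(t)$ for every law with finite positive mean. Theorem 3 shows that $\sup_t\Delta(t)\to0$ for every non-zero law, possibly arbitrarily slowly. Theorem 4 gives fixed-time rates for Cauchy-type tails and for regularly varying tails of index below one. Section 2 applies these results to the three ensembles simulated in [1].

Random rate matrices have an extensive spectral theory; see [3, 4] for the symmetric case. Without symmetry, Bordenave, Caputo and Chafaï [5] locate the eigenvalues under a fourth moment. Calvert, den Hollander and Randall [6] prove that $\boldsymbol\pi$ is asymptotically uniform under a second moment. For regularly varying tails of index below one, [7, 8] describe the spectrum and mixing time of the row-normalized matrix. These works do not estimate (3). The main step here is to find the smallest non-zero singular value when the variance is infinite. For power tails with finite mean, its normalized limit is a step function of the tail index. Staircase transitions have also been found for sample correlation matrices [9].

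Several tools are borrowed. The use of ergodicity coefficients in perturbation bounds is classical [10], as are the thresholds for trees in sparse random graphs [11]. Koke [12] studies the collapse of strongly weighted clusters in deterministic directed Laplacians. Appendix D uses a theorem and the several-walker moment method of [8].

## 1. Rigorous Results

We state the results here and prove them in the appendices.

The singular values of $Q$ are $0=\sigma_1\le\sigma_2\le\dots\le\sigma_d$, and $r_i=-q_{ii}$. For a vector, $|x|$ is the Euclidean norm and $|x|_1$ is the $\ell^1$ norm. For a matrix, $\|A\|$ is the operator norm, while $\|A\|_1$ and $\|A\|_\infty$ are the largest absolute column and row sums. Recall that $\|A\|^2\le\|A\|_1\|A\|_\infty$ and $\|A\|\le\sqrt d\,\|A\|_\infty$. We put

$$u=\mathbf 1/\sqrt d,\qquad U=uu^T,\qquad V=I-U.$$

### Deterministic bounds without symmetry

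Let $\delta(A)=\frac12\max_{i,j}|(e_i-e_j)^TA|_1$ be Dobrushin's coefficient, and define

$$\kappa=\min_{i\ne j}\sum_{k\ne i,j}q_{ik}\wedge q_{jk},\qquad \tau=\inf\{t:\delta(P_t)\le e^{-1}\},\qquad M=\sup_{t\ge0}\|P_t\|_1.$$

Thus $\tau$ is a mixing time, and $M$ measures how much mass can gather at one state from a uniform start.

**Theorem 1.** *Let $Q\in\mathcal R(d)$ have $\kappa>0$. Then $\boldsymbol\pi$ is unique, and*

$$\sup_{t\ge0}\Delta(t)\le24M\tau,\qquad \tau\le\frac1\kappa,\qquad M\le\min\Big\{d,\ \frac d\kappa\max_{i\ne j}q_{ij}\Big\}. \tag{4}$$

*Set $\beta=\sqrt d\,|\boldsymbol\pi-\mathbf 1^T/d|$ and $\zeta_t=6d(t+1/\kappa)e^{-\kappa t}$. For every $t\ge0$,*

$$\frac{\sqrt{1+\beta^2}}{\sigma_2}-\zeta_t\le\Delta(t)\le\frac{(1+\beta)^6}{\sigma_2}+\zeta_t. \tag{5}$$

**Remark 1.** The lower bound uses only directions with $J\mathbf 1=0$. Our lower bounds therefore persist if (3) is restricted to perturbations that preserve row sums.

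### High-dimensional asymptotics via random graphs

Let $(q_{ij})_{i\ne j}$ be an infinite array of iid copies of $X\ge0$, where $\mathbb P(X>0)>0$. Let $Q=Q(d)$ be the rate matrix formed from the entries with $i,j\le d$. Write $p(x)=\mathbb P(X>x)$ and $\mu=\mathbb EX\in(0,\infty]$. Almost surely $\kappa>0$ for all large $d$, so $\Delta$ is then well defined.

**Definition 1.** The *cluster index* of $X$ is

$$N=\min\Big\{n\in\{1,2,\dots\}:\ \sum_{k\ge1}\big(kp(k)\big)^n<\infty\Big\},\qquad\min\emptyset=\infty.$$

We have $N=1$ exactly when $\mathbb EX^2<\infty$. If $N<\infty$, monotonicity of $p$ gives

$$p(x)\le Cx^{-1-1/N}. \tag{6}$$

Together with Markov's inequality, this shows that $N<\infty$ exactly when $\mathbb EX^{1+\epsilon}<\infty$ for some $\epsilon>0$.

**Theorem 2.** *Suppose $\mu<\infty$. Almost surely, for each fixed $t>0$,*

$$\liminf_{d\to\infty}\frac{\sigma_2}d=\frac\mu{\sqrt N},\qquad\limsup_{d\to\infty}d\,\Delta(t)=\frac{\sqrt N}\mu. \tag{7}$$

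*Moreover:*

*(i) Almost surely $\sup_t\Delta(t)=O(\log^2d/d)$. The bound $\sup_t\Delta(t)=O(1/d)$ holds almost surely if and only if $N<\infty$.*

*(ii) If $N<\infty$ and $d\,(dp(d))^{N-1}\to\infty$, both relations in (7) also hold as limits in probability.*

*(iii) If $\mathbb EX^2<\infty$, then almost surely*

$$\max_{2\le j\le d}\Big|\frac{\sigma_j}d-\mu\Big|\to0,\qquad\sup_{t\ge0}\big|\mu d\,\Delta(t)-(1-e^{-\mu dt})\big|\to0.$$

In particular, among laws with finite mean, finite variance is necessary and sufficient for all non-zero singular values to be almost surely asymptotic to $\mu d$.

**Remark 2.** Suppose $p(x)=x^{-\alpha+o(1)}$, where $\alpha>1$ and $1/(\alpha-1)$ is not an integer. Part (ii) gives

$$\mu d\,\Delta(t)\to\sqrt{\lceil1/(\alpha-1)\rceil}\quad\text{in probability}.$$

The limit is $1$ for $\alpha>2$, then $\sqrt2$ for $\frac32<\alpha<2$, then $\sqrt3$ for $\frac43<\alpha<\frac32$, and so on. The cause is a tree of $N$ states whose very large rates all lead to one root. A vector close to the indicator of that tree has norm about $\sqrt N$, but its image under $Q$ is concentrated at the root.

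**Remark 3.** The factor $\sqrt N$ comes from asymmetry. In the symmetric iid model $\beta=0$, and truncating the rates can only decrease $\sigma_2$. Applying [1, Theorem 3] to truncated rates, and using $\sigma_2\le r_1d/(d-1)$, gives $\sigma_2/d\to\mu$ for every law. Then (5) yields $d\,\Delta(t)\to1/\mu$ almost surely at fixed $t>0$.

We return to the non-symmetric model and drop the assumption on the mean.

**Theorem 3.** *(i) For every law of $X\ge0$ with $\mathbb P(X>0)>0$,*

$$\sup_{t\ge0}\Delta(t)\to0\quad\text{almost surely}.$$

*(ii) There is an absolute constant $c_0>0$ with the following property. For every positive sequence $\psi_d\to0$, some law on $[1,\infty)$ satisfies*

$$\limsup_{d\to\infty}\mathbb P\big(\Delta(t)>\psi_d\big)\ge c_0\quad\text{for every }t>0.$$

The laws in part (ii) have very irregular tails. For the regular tails below, an infinite mean improves the fixed-time rate.

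**Theorem 4.** *Fix $t>0$.*

*(i) If $p(x)\sim a/x$ for some $a>0$, then in probability*

$$\frac{\sigma_2}{ad\sqrt{\log d\,\log\log d}}\to1,\qquad ad\sqrt{\log d\,\log\log d}\;\Delta(t)\to1.$$

*(ii) If $X>0$ and $p$ is regularly varying with index $-\alpha$, where $0<\alpha<1$, then in probability*

$$\frac{\log\sigma_2}{\log d}\to\frac1\alpha,\qquad\frac{\log\Delta(t)}{\log d}\to-\frac1\alpha.$$

## 2. Application: Three Simulated Ensembles

Figure 1 of [1] uses exponential rates, exponential rates with additive row and column means, and folded Cauchy rates. The decay observed there now follows in each case.

**Corollary 1.** *Let all the variables $x_{ij},y_i,z_j$ be independent standard exponentials.*

*(a) If $q_{ij}=x_{ij}$, then $d\sup_t\Delta(t)\to1$ almost surely.*

*(b) If $q_{ij}=(y_i+z_j)x_{ij}$, then $\sup_t\Delta(t)=O(\log^2d/d)$ almost surely.*

*(c) If the $q_{ij}$ are absolute values of independent standard Cauchy variables, then $\sup_t\Delta(t)\to0$ almost surely. For fixed $t>0$,*

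$$d\sqrt{\log d\,\log\log d}\;\Delta(t)\to\pi/2\quad\text{in probability}.$$

*Proof.* Part (a) follows from Theorem 2(iii). Part (c) follows from Theorems 3(i) and 4(i) with $a=2/\pi$.

For (b), fix $i\ne j$. The number of $k\ne i,j$ with $z_k,x_{ik},x_{jk}\ge1$ is binomial with parameters $d-2$ and $e^{-3}$. Hoeffding's inequality and the Borel–Cantelli lemma give $\kappa\ge cd$ for all large $d$. Also $\max_{i\ne j}q_{ij}=O(\log^2d)$ almost surely. Now apply (4). ∎

## Discussion

For iid rates, the corrected approximation becomes uniformly accurate without symmetry or moments. Its rate depends on the tail, and it is not monotone in the weight of the tail. At fixed time, some laws with finite mean fail to achieve $O(1/d)$, whereas Cauchy rates achieve $o(1/d)$ in probability.

The proof of Theorem 2 also shows that $\beta\to0$ almost surely when $\mathbb EX^{1+\epsilon}<\infty$ for some $\epsilon>0$. This extends the asymptotic uniformity of $\boldsymbol\pi$ proved in [6] under finite variance.

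We do not claim that the factor $\log^2d$ in Theorem 2(i) or Corollary 1(b) is optimal. We have also not determined the exact order of $\sup_t\Delta(t)$ for the laws in Theorem 4.

## A. Proof of Theorem 1

Couple two copies of the chain so that, from distinct states $i,j$, they jump together to each $k\ne i,j$ at rate $q_{ik}\wedge q_{jk}$. This gives $\delta(P_t)\le e^{-\kappa t}$. Hence $\boldsymbol\pi$ is unique and $\tau\le1/\kappa$.

The column sums $c_j(t)$ of $P_t$ start at $1$ and add up to $d$. Since $r_j\ge\kappa$,

$$c_j'=\sum_{i\ne j}c_iq_{ij}-r_jc_j\le d\max_{k\ne l}q_{kl}-\kappa c_j.$$

As $\kappa\le d\max_{k\ne l}q_{kl}$, the bound on $M$ follows.

Put $R_t=P_t-\Pi$, $G_t=\int_0^tR_s\,ds$ and $G=G_\infty$. Substitution in (1) and (2) gives

$$\nabla_Je^{tQ}-\widehat\nabla_Je^{tQ}=\Pi JG_t+G_tJ\Pi+\int_0^tR_{t-s}JR_s\,ds-tR_tJ. \tag{8}$$

Both choices of norm satisfy $\|AJA'\|_*\le\|A\|\|J\|_*\|A'\|$. Thus, whenever $\|R_t\|\le Be^{-\gamma t}$ for all $t$,

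$$\sup_t\Delta(t)\le\frac{2\|\Pi\|B+(B^2+B)/e}\gamma. \tag{9}$$

The coefficient $\delta$ is submultiplicative on stochastic matrices, so $\|R_t\|_\infty\le2\delta(P_t)\le2e^{1-t/\tau}$. Also $\|\Pi\|_1\le M$, which gives $\|R_t\|_1\le2M$ and $\|\Pi\|\le\sqrt M$. Apply (9) with $B=2\sqrt{eM}$ and $\gamma=1/(2\tau)$ to obtain (4).

For (5), let $\Delta(\infty)$ be the norm of the map $J\mapsto\Pi JG+GJ\Pi$. Since $\|\Pi\|\le\sqrt d$ and $\|R_t\|\le2\sqrt d\,e^{-\kappa t}$, identity (8) implies

$$|\Delta(t)-\Delta(\infty)|\le\zeta_t. \tag{10}$$

We will use

$$QG=GQ=\Pi-I,\quad G\mathbf 1=0,\quad\Pi G=0,\quad\|\Pi-U\|=\beta,\quad\|\Pi\|=\sqrt d\,|\boldsymbol\pi|=\sqrt{1+\beta^2}.$$

Recall that $\sigma_2$ is the minimum of $|Qf|$ over unit vectors $f\perp\mathbf 1$. The identities $-VGQ=V$, $QVG=\Pi-I$ and $G=(I-\Pi)VG$ therefore give

$$\frac1{\sigma_2}\le\|VG\|\le\frac{1+\beta}{\sigma_2},\qquad\|G\|\le\frac{(1+\beta)^2}{\sigma_2}. \tag{11}$$

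Take $J=xy^T$ with unit vectors $x,y$ and $y\perp\mathbf 1$. Then $J\Pi=0$, and optimizing over $x,y$ yields

$$\Delta(\infty)\ge\|\Pi\|\,\|VG\|. \tag{12}$$

For the upper bound, write

$$\begin{aligned}\Pi JG+GJ\Pi={}&\big[(UJV)G+VG(VJU)\big]\\&+UJUG+UGJU+(\Pi-U)JG+GJ(\Pi-U).\end{aligned}$$

The two bracketed terms are the off-diagonal blocks relative to $\mathbb R\mathbf 1\oplus\mathbf 1^\perp$. Their sum has norm at most $\|G\|\|J\|_*$, in either norm. Since $UG=(U-\Pi)G$, each remaining term has norm at most $\beta\|G\|\|J\|_*$. Thus $\Delta(\infty)\le(1+4\beta)\|G\|$. Combining this with (10)–(12) proves (5). ∎

## B. Proof of Theorem 2

Below, "eventually" means almost surely for all large $d$. We write $m(y)=\mathbb E[X\wedge y]$.

Choose $x>0$ with $p(x)>0$. For $i\ne j$, the number of $k\ne i,j$ with $q_{ik},q_{jk}>x$ is binomial with parameters $d-2$ and $p(x)^2$. By Hoeffding's inequality, $\kappa\ge cd$ eventually. So for every law and every fixed $t>0$, the term $\zeta_t$ is exponentially small in $d$.

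We use the matrix Bernstein inequality [13, Theorem 1.6]. Let $Y_k$ be independent centered $d_1\times d_2$ matrices with $\|Y_k\|\le b$. If $s^2$ bounds the norms of both $\sum\mathbb EY_kY_k^T$ and $\sum\mathbb EY_k^TY_k$, then

$$\mathbb P\Big(\Big\|\sum Y_k\Big\|\ge x\Big)\le(d_1+d_2)\exp\Big(-\frac{x^2/2}{s^2+bx/3}\Big). \tag{13}$$

For an array $\xi$, set $\mathcal L[\xi]=\sum_{i\ne j}\xi_{ij}e_i(e_j-e_i)^T$. Suppose that the entries are independent and centered, with $|\xi_{ij}|\le b$ and variances at most $v$. Both variance sums then have norm at most $2vd$. Hence, with probability at least $1-d^{-5}$,

$$\|\mathcal L[\xi]\|\le C\big(\sqrt{vd\log d}+b\log d\big). \tag{14}$$

In particular, for deterministic truncation levels $b=b(d)$,

$$Q=\mathcal L[(q-b)^+]-\lambda V+W_b,\qquad\lambda=d\,m(b), \tag{15}$$

where $W_b=\mathcal L[q\wedge b-m(b)]$ eventually obeys (14) with $v=\mathbb E(X\wedge b)^2\le b\,m(b)$.

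The proof relies on Lemmas 1–3, which follow it.

*Proof of Theorem 2.* **Step 1: every law with finite mean.** Take $b=\sqrt d$ and $H=\mathcal L[(q-b)^+]$. Then $\lambda\sim\mu d$ and $\|W_b\|=O(d^{3/4}\sqrt{\log d})$. For large $d$, Lemma 2(a) applies with $\rho=\mu d/4$. For each integer $k\ge1$ it gives

$$\mathbb P\big(\bar c_j(k/\rho)>2e^k(3\log d+k)\big)\le4d^{-3}e^{-k}.$$

Sum over $j$ and $k$, and use monotonicity in time. Eventually,

$$\|e^{tH}\|^2\le\|e^{tH}\|_1\le C(\log d)\,e^{2\rho t}\quad\text{for all }t\ge0.$$

Lemma 1 applies with $B=\sqrt{C\log d}$ and $\gamma\ge\mu d/2$. It yields $\|\Pi\|=O(B)$, and then $\sup_t\Delta(t)=O(B^4/d)=O(\log^2d/d)$.

**Step 2: the lower bound on $\sigma_2$ when $N<\infty$.** Let $\Gamma_d(y)$ be the graph on $\{1,\dots,d\}$ that joins $i$ and $j$ when $q_{ij}\vee q_{ji}>y$. Counting trees on $n+1$ vertices gives

$$\mathbb P\big(\Gamma_d(y)\text{ has a component with more than }n\text{ vertices}\big)\le C_nd^{n+1}p(y)^n. \tag{16}$$

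Put $b=d/\log^2d$. By (6), the right side with $y=b$ and $n=3N$ is summable in $d$. Thus the components of $\Gamma_d(b)$ eventually have at most $3N$ vertices.

Fix a small $\epsilon>0$. For $2^{k-1}<d\le2^k$ we have $\Gamma_d(\epsilon d)\subset\Gamma_{2^k}(\epsilon2^{k-1})$. The definition of $N$ and monotonicity of $p$ imply

$$\sum_k2^{k(N+1)}p(\epsilon2^{k-1})^N<\infty.$$

By (16), the components of $\Gamma_d(\epsilon d)$ eventually have at most $N$ vertices.

Now write $Q=H-\lambda V+W$, where $\lambda=d\,m(b)\sim\mu d$ and

$$H=\mathcal L[(q-\epsilon d)^+],\qquad W=W_b+\mathcal L[q\wedge\epsilon d-q\wedge b].$$

The last matrix has blocks of size at most $3N$ and rates at most $\epsilon d$. Its absolute row and column sums are therefore at most $6N\epsilon d$. Since $\|W_b\|=o(d)$, we have $\|W\|\le7N\epsilon d$ eventually.

The matrix $e^{tH}$ is stochastic and has blocks of size at most $N$, so $\|e^{tH}\|\le\sqrt N$. Its column sums are at most $N$, and they equal $1$ at isolated vertices of $\Gamma_d(\epsilon d)$.

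For fixed $x$ and large $d$, the number of rates above $\epsilon d$ is at most $(\epsilon d)^{-1}\sum_{i\ne j}q_{ij}1_{\{q_{ij}>x\}}$. The strong law, followed by $x\to\infty$, shows that this number is $o(d)$ almost surely. Hence $\sup_t|u^Te^{tH}|\le1+o(1)$.

Apply Lemma 1 with $B=\sqrt N$, $\rho=0$ and $w=7N\epsilon d$. It gives $\sup_t\Delta(t)=O(1/d)$. Letting $\epsilon\downarrow0$ along a sequence also gives

$$\liminf\sigma_2/d\ge\mu/\sqrt N,\qquad\|\Pi\|\to1,\qquad\beta\to0\quad\text{almost surely}. \tag{17}$$

**Step 3: the upper bound on $\sigma_2$.** Fix a finite $n\le N$ and a small $\epsilon>0$. Apply Lemma 3 with $y=\Lambda d$, where $\Lambda$ is a large fixed integer. The lemma applies for large $d$ because $dp(\Lambda d)\to0$.

For iid copies $X_k$ of $X$, we have in probability $d^{-1}\sum_{k\le d}X_k\to\mu$ and $d^{-1}\max_{k\le d}X_k\to0$. Thus $d^{-2}\sum_{k\le d}X_k^2\to0$ in probability. In the notation of Lemma 3, $Z\le n\sum_{i\in T}\sum_{k\notin T}q_{ki}^2$, and the conditional mean of $D$ is at most $2\mu(\log_2n)/\Lambda$.

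For $\Lambda$ and then $d$ large, it follows that, given that a tree is found,

$$r_o\le(1+\epsilon)\mu d,\qquad Z\le\epsilon\mu^2d^2,\qquad D\le\epsilon$$

hold with probability at least $1-\epsilon$. Let $A_d$ be the event that a tree is found and these three bounds hold. On $A_d$, inequality (19) gives

$$\sigma_2\le(1+O(\epsilon))\,\mu d/\sqrt n. \tag{18}$$

The event $A_d$ depends only on entries with $d/2<\max(i,j)\le d$. So the events $A_{2^k}$ are independent. For large $k$,

$$\mathbb P(A_{2^k})\ge c\min\big\{1,\ 2^k(2^kp(\Lambda2^k))^{n-1}\big\}.$$

Since $n-1<N$, the series $\sum_d(dp(d))^{n-1}$ diverges, with the convention $0^0=1$. Monotonicity of $p$ gives $\sum_k\mathbb P(A_{2^k})=\infty$. Thus (18) holds infinitely often, almost surely.

Let $\epsilon\downarrow0$, and take $n=N$ or $n\to\infty$. Together with (17) and (5), this proves (7). When $N=\infty$, only the lower bound in (5) is needed. Part (i) follows from (7) and Steps 1 and 2.

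Under the hypothesis of (ii), a tree with $n=N$ is found with probability tending to one. Then $\liminf\mathbb P(A_d)\ge1-\epsilon$, and (ii) follows from (17), (18) and (5).

**Step 4: finite variance.** If $N=1$, then $H=0$ eventually in Step 2, for each $\epsilon$. With $\lambda=\mu d$, the matrix $W=Q+\lambda V$ therefore has norm $o(d)$ almost surely. Weyl's inequality gives the assertion on singular values.

We have $VP_t=e^{-\lambda t}e^{tVW}V$ and $R_t=VP_t-(\Pi-U)VP_t$. Since $\beta\to0$,

$$\|R_t-e^{-\lambda t}V\|\le o(1)\,e^{-\lambda t/2}$$

uniformly in $t$. Replace $\Pi$ by $U$ and $R_t$ by $e^{-\lambda t}V$ in (8). This changes the right side by $o(1/d)\|J\|_*$, uniformly in $t$, and leaves

$$g_t\,UJV+(g_t-te^{-\lambda t})\,VJU,\qquad g_t=(1-e^{-\lambda t})/\lambda.$$

As $0\le te^{-\lambda t}\le g_t$, this map has norm exactly $g_t$ for both choices of $\|\cdot\|_*$. This proves (iii). ∎

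The first lemma allows an arbitrarily large matrix $H$ to be added to $-\lambda V+W$, provided that its semigroup is controlled.

**Lemma 1.** *Let $Q,H\in\mathcal R(d)$, where $Q$ has $\kappa>0$. Suppose that $Q=H-\lambda V+W$, that $\|W\|\le w$, and that $\|e^{tH}\|\le Be^{\rho t}$ for all $t\ge0$. If $\gamma=\lambda-\rho-Bw>0$, then*

$$\sigma_2\ge\frac\gamma B,\qquad\sup_t\Delta(t)\le\frac{3(1+\beta)^2B^2}\gamma,$$

$$\|\Pi\|\le\Big(1+\frac{Bw}\gamma\Big)\int_0^\infty\lambda e^{-\lambda t}|u^Te^{tH}|\,dt.$$

*Proof.* Put $\bar Q=H-\lambda V$. We have $Ve^{t\bar Q}=e^{-\lambda t}Ve^{tH}$, because both sides solve $Y'=Y\bar Q$ with $Y(0)=V$. Since $W=WV$, Duhamel's formula gives

$$VP_t=Ve^{t\bar Q}+\int_0^tVe^{(t-s)\bar Q}\,W\,VP_s\,ds.$$

Gronwall's inequality yields $\|VP_t\|\le Be^{-\gamma t}$. As $VR_t=VP_t$, we get $\|VG\|\le B/\gamma$. The first claim now follows from (11). The second follows from (9) and $R_t=(I-\Pi)VP_t$.

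The probability vector

$$\bar{\boldsymbol\pi}=\frac1d\int_0^\infty\lambda e^{-\lambda t}\,\mathbf 1^Te^{tH}\,dt$$

satisfies $\bar{\boldsymbol\pi}\bar Q=0$. Hence $\boldsymbol\pi-\bar{\boldsymbol\pi}=\bar{\boldsymbol\pi}QG=\bar{\boldsymbol\pi}WVG$. Thus $|\boldsymbol\pi|\le(1+Bw/\gamma)|\bar{\boldsymbol\pi}|$, which gives the third claim. ∎

The next lemma controls that semigroup by first-passage percolation.

**Lemma 2.** *Let $H=\mathcal L[h]$ have iid non-negative rates. The $j$th column sum of $e^{tH}$ is bounded by a random variable $\bar c_j(t)\ge1$, non-decreasing in $t$, with the following properties.*

*(a) If $\rho>0$ and $d\,\mathbb Eh_{12}\le\rho$, then $\mathbb E\exp\big(\frac12e^{-\rho t}\bar c_j(t)\big)\le4$.*

*(b) If $0<\eta<1$ and $d\,\mathbb E[1\wedge th_{12}]\le\eta$, then, with $\theta=\eta-1-\log\eta$,*

$$\mathbb Ee^{\theta\bar c_j(t)}\le1/\eta,\qquad\mathbb E\bar c_j(t)^2\le(1-\eta)^{-3}.$$

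*Proof.* Given $H$, construct its chain by attaching to each edge $(k,l)$ a Poisson clock of rate $h_{kl}$. The clock runs only while the chain is at $k$. Let $\omega_{kl}$ be its first ringing time, measured on that clock.

Suppose the chain starts at $i$ and is at $j$ at time $t$. The edges it has crossed contain a self-avoiding path from $i$ to $j$. Crossing $(k,l)$ requires spending at least $\omega_{kl}$ units of time at $k$, so this path has $\omega$-length at most $t$.

Let $S_j(t)$ count the states, including $j$, that have a directed path to $j$ of $\omega$-length at most $t$. Then $\bar c_j(t)=\mathbb E[S_j(t)\mid H]$ bounds the column sum. By Jensen's inequality it suffices to prove the moment bounds for $S_j(t)$. Unconditionally, the $\omega_{kl}$ are iid with $\mathbb P(\omega_{kl}>s)=\mathbb Ee^{-sh_{12}}$.

(a) This tail is at least $e^{-s\rho/d}$. Replacing the lengths by exponentials of rate $\rho/d$ therefore increases $S_j(t)$ stochastically. For such lengths, a ball of size $k$ grows at rate $k(d-k)\rho/d\le k\rho$. Its size is dominated by a Yule process, which at time $t$ is geometric with mean $e^{\rho t}$. That variable is dominated by $1+e^{\rho t}E$, with $E$ standard exponential. The required expectation is at most $2\sqrt e<4$.

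(b) Keep only edges with $\omega_{kl}\le t$. Each is present with probability at most $\eta/d$. Exploring backwards from $j$ shows that $S_j(t)$ is dominated by the total progeny of a branching process with $\operatorname{Bin}(d,\eta/d)$ offspring. Its second moment is at most

$$\eta(1-\eta)^{-3}+(1-\eta)^{-2}=(1-\eta)^{-3}.$$

Let $\phi_k$ be the exponential moment, at $\theta$, of the progeny up to generation $k$. Then $\phi_0=e^\theta\le1/\eta$ and $\phi_{k+1}\le e^{\theta+\eta(\phi_k-1)}$. Induction gives $\phi_k\le1/\eta$, and monotone convergence finishes the proof. ∎

The last lemma finds a tree of large rates and converts it into a test vector.

**Lemma 3.** *Let $1\le n\le d/100$, $y>0$ and $dp(y)\le1$. There is a procedure that tests only rates between states of $(d/2,d]$ and succeeds with probability at least*

$$1-\exp\Big(-\frac d{8n}\Big(\frac{dp(y)}{20}\Big)^{n-1}\Big).$$

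*On success it returns a tree $T\subset(d/2,d]$ with $n$ states and root $o$, whose child-to-parent rates exceed $y$. Given the test results, the other rates in the rows and columns indexed by $T$ are independent and stochastically dominated by $X$. Moreover,*

$$\sigma_2^2\le\frac{r_o^2+Z}{n(1-n/d)(1-D)},\qquad Z=\sum_{k\notin T}\Big(\sum_{i\in T}q_{ki}\Big)^2. \tag{19}$$

*Here $D\in[0,1)$ depends only on the tree and its rows of $Q$, and has conditional mean at most $2d\,m(y)(\log_2n)/y$.*

*Proof.* Fix a rooted binary tree shape with $n$ vertices and depth at most $\log_2n$. Make up to $\lfloor d/(4n)\rfloor$ attempts to embed it, stopping at the first success. Each attempt starts from an unused state of $(d/2,d]$ and adds children one at a time. No state is reused, so at least $d/4$ states always remain unused.

To find a child of $v$, list $\lceil d/10\rceil$ unused states $k$ for which $(k,v)$ has not been tested. There are enough, since $v$ needs at most two children. Test in turn whether $q_{kv}>y$, and stop at the first positive answer. If there is none, abandon the attempt.

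Given the past, each child is found with probability at least $1-e^{-dp(y)/10}\ge dp(y)/20$. This gives the success bound. Positive answers from abandoned attempts involve no state of $T$. Every non-tree entry in a row or column of $T$ is therefore untested or conditioned to be at most $y$. The independence and domination statements follow.

For $i\in T$, let $f_i$ be the probability that the chain started at $i$ reaches $o$ before leaving $T$. Set $f=0$ outside $T$. Then $Qf$ vanishes on $T\setminus\{o\}$ and $|(Qf)_o|\le r_o$. For $k\notin T$, we have $0\le(Qf)_k\le\sum_{i\in T}q_{ki}$. Thus $|Qf|^2\le r_o^2+Z$. By Cauchy–Schwarz, $|Vf|^2\ge(1-n/d)|f|^2$. This proves (19) with $D=1-|f|^2/n$.

For $l\in T\setminus\{o\}$, let $s_l$ be the sum of the rates out of $l$ other than the rate to its parent. The next jump from $l$ misses the parent with probability at most $1\wedge(s_l/y)$. This has conditional mean at most $d\,m(y)/y$. Sum along the path from $i$ to $o$, and use $1-f_i^2\le2(1-f_i)$, to obtain the bound on $D$. ∎

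## C. Proof of Theorem 3

*Proof of (i).* By Theorem 2(i) we may assume $\mu=\infty$. By (4) it is enough to show that $d\tau\to0$ almost surely.

Fix a large $b$, and put $\bar m=\mathbb E[X\mid X\le b]$ and $\lambda=\bar md$. Note that $\bar m\to\infty$ as $b\to\infty$. Let $\bar q_{ij}=q_{ij}$ if $q_{ij}>b$, and let $\bar q_{ij}=\bar m$ otherwise.

Condition on $\bar q$. The variables $\xi_{ij}=q_{ij}-\bar q_{ij}$ are then independent and centered, with $|\xi_{ij}|\le b$ and $\mathbb E|\xi_{ij}|\le2\bar m$. Put $W=\mathcal L[\xi]$ and $\bar P_t=e^{t\mathcal L[\bar q]}$. Hoeffding's inequality gives $\|W\|_\infty\le5\lambda$ eventually.

Since $\bar q_{ij}\ge\bar m$, we have $\mathcal L[\bar q]=H-\lambda V$ for a rate matrix $H$. Hence every zero-sum row vector $x$ satisfies $x\bar P_t=e^{-\lambda t}xe^{tH}$, and so $|x\bar P_t|_1\le e^{-\lambda t}|x|_1$. Two applications of Duhamel's formula give

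$$P_t=\bar P_t+\int_0^t\bar P_{t-s}W\bar P_s\,ds+\int_0^t\!\!\int_0^s\bar P_{t-s}W\bar P_rWP_{s-r}\,dr\,ds.$$

The rows of $W$ have zero sum. Therefore, eventually,

$$\delta(P_t)\le(1+5\lambda t)e^{-\lambda t}+t\int_0^t\|W\bar P_rW\|_\infty\,dr. \tag{20}$$

Fix $r$. Under our conditioning $\bar P_r$ is deterministic. Row $i$ of $W\bar P_r$ equals $\sum_{j\ne i}\xi_{ij}(e_j-e_i)^T\bar P_r$, a sum of independent centered vectors of length at most $2b$. By (13), its length is at most $C_b\sqrt{d\log d}$ with probability at least $1-d^{-5}$. Together with (14), this gives

$$\|W\bar P_rW\|_\infty\le\sqrt d\,\max_i|e_i^TW\bar P_r|\,\|W\|\le C_b'\,d^{3/2}\log d \tag{21}$$

with probability at least $1-2d^{-4}$. The left side is always at most $4b^2d^2$.

Take $t=6/\lambda$. By Fubini's theorem and Markov's inequality, with probability at least $1-2d^{-3}$ the bound (21) fails for at most a fraction $1/d$ of the values $r\in[0,t]$. These estimates are uniform in $\bar q$, so they also hold unconditionally. By Borel–Cantelli, the last term of (20) tends to zero almost surely.

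Thus $\delta(P_t)\le31e^{-6}+o(1)<e^{-1}$ eventually, and $\limsup d\tau\le6/\bar m$. Let $b\to\infty$ through the integers. ∎

*Proof of (ii).* **The law.** Set $b_1=1$. Given $b_k$, choose an integer $d_k$ and define $p_k$ by $(1-p_k)^{d_k-1}=d_k^{-1/2}$. Take $d_k$ so large that

$$d_k\ge(k+2)b_k,\qquad\psi_{d_k}\le\frac1{kb_k^3},\qquad p_k<\min\{p_{k-1},d_{k-1}^{-3}\}\ \text{ if }k\ge2.$$

Let $F_k=\{(b_kd_k^4)^l:1\le l\le d_k^5\}$ and $b_{k+1}=\max F_k$. Give mass $1-p_1$ to the point $1$, and spread mass $p_k-p_{k+1}$ uniformly over $F_k$. Then $\mathbb P(X>b_k)=p_k$.

Write $d=d_k$ and $b=b_k$, with $k$ large. With probability $1-O(1/d)$, no rate exceeds $b_{k+1}$ and the rates in $F_k$ are distinct. Call this event $E$.

Call a state *slow* if all its outgoing rates are at most $b$. States are slow independently, each with probability $d^{-1/2}$. For any other state $i$, let $\varphi(i)$ be the destination of its largest rate, with ties broken at random. Given the slow states, these destinations are independent and uniform over the states other than $i$. On $E$, the rate $q_{i\varphi(i)}$ is at least $d^4$ times every other rate in its row.

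**Two large sets.** For a slow state $o$, let $T_o$ consist of the states whose $\varphi$-orbit ends at $o$, including $o$. Let $T_o'$ be the union of these sets over the other slow states. Put

$$Y=d^{-3}\sum_o|T_o|^2|T_o'|\le1.$$

Then $\mathbb EY$ is the probability that, among three independent uniform states, the first two lead to the same slow state and the third leads to a different one.

Let $n=\lceil\sqrt d\,\rceil$ and reveal the three orbits successively. While at most $5n$ states have been revealed, each step stops or meets a revealed state with probability at most $7/\sqrt d$. Consider the following successive events:

1. The first orbit ends at a slow state after visiting between $n$ and $2n$ states.
2. The second starts at a new state and joins the first within $n$ steps.
3. The third avoids both and ends at a new slow state within $n$ steps.

In each case there are at least $n$ admissible steps, and at each of them the desired ending has probability at least $1/(2\sqrt d)$. Each event therefore has conditional probability at least $\frac13(1-7/\sqrt d)^{2n}$ for large $d$. So $\mathbb EY\ge2c_0$ for an absolute $c_0>0$, and $\mathbb P(Y\ge c_0)\ge c_0$.

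Since $Y\le\max_o|T_o||T_o'|/d^2$, on this event some slow state $o$ satisfies $|T_o|,|T_o'|\ge c_0d$. We now work on its intersection with $E$.

**The error.** Let $h_i$ be the mean hitting time of $o$ from $i$, and let $h^*=\max_ih_i$. From any state of $T_o\cup T_o'$, the chain follows $\varphi$ to a slow state with probability at least $1-d^{-2}$. The mean time until arrival or first deviation is at most $d^{-3}$. Hence $h_i\le d^{-3}+d^{-2}h^*$ on $T_o$.

All rates are at least $1$, so the chain enters $T_o$ from outside at rate at least $c_0d$. Consequently $h^*\le C/d$, and $h_i\le Cd^{-3}$ on $T_o$. A slow state has mean holding time at least $1/(bd)$, so $h_i\ge1/(2bd)$ on $T_o'$. As $b\le d$,

$$|Vh|^2=\frac1{2d}\sum_{i,j}(h_i-h_j)^2\ge\frac c{b^2d}.$$

We have $(Qh)_i=-1$ for $i\ne o$, and $\boldsymbol\pi Qh=0$. Therefore

$$Qh=-\mathbf 1+e_o/\pi_o,\qquad1/\pi_o=1+\sum_{j\ne o}q_{oj}h_j\le Cb.$$

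Applying $-VG$ gives $VGe_o=-\pi_oVh$. By (12),

$$\Delta(\infty)\ge\sqrt d\,\pi_o^2\,|Vh|\ge c\,b^{-3},$$

where $c$ is absolute. Finally, $\kappa\ge d-2$, so $\zeta_t=o(b^{-3})$ for fixed $t>0$. By (10), $\Delta(t)>\psi_d$ with probability at least $c_0-o(1)$ along $d=d_k$. ∎

## D. Proof of Theorem 4

In this appendix, estimates on random quantities hold with probability tending to one.

*Proof of (i).* Put $L=\log d$ and $\ell=\log\log d$, and fix a small $\epsilon>0$. As $y\to\infty$, we have $m(y)\sim a\log y$ and $\mathbb E(X\wedge y)^2=O(y)$.

Use (15) with $b=d/L$ and $H=\mathcal L[(q-b)^+]$. Then $\lambda\sim adL$ and $\|W_b\|=O(d)$. For $t_0=\ell^2/\lambda$,

$$d\,\mathbb E[1\wedge t_0(X-b)^+]=dt_0\int_b^{b+1/t_0}p(x)\,dx\le C\ell^3/L=:\eta.$$

Lemma 2(b) applies with $\theta\sim\ell$. Put $B^2=(1+\epsilon)L/\ell$. Then

$$\mathbb P\big(\max_j\bar c_j(t_0)>B^2\big)\le d\,\eta^{-1}e^{-\theta B^2}\to0.$$

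Thus $\|e^{sH}\|\le B$ for $s\le t_0$. The semigroup property gives $\|e^{sH}\|\le Be^{\rho s}$ for all $s$, where $\rho=(\log B)/t_0=O(\lambda/\ell)$. Since $B\|W_b\|=o(\lambda)$, Lemma 1 yields

$$\sigma_2\ge(1-o(1))\,\lambda/B. \tag{22}$$

Next, for $s\le t_0$ we have $|u^Te^{sH}|^2\le d^{-1}\sum_j\bar c_j(t_0)^2$. The right side is at least $1$ and has mean at most $(1-\eta)^{-3}$, so it tends to $1$ in probability. Also,

$$\int_{t_0}^\infty\lambda e^{-\lambda s}Be^{\rho s}\,ds=O(Be^{-\ell^2/2})\to0.$$

Lemma 1 gives $\|\Pi\|\to1$, and hence $\beta\to0$, in probability.

For the reverse bound, apply Lemma 3 with

$$n=\lfloor(1-\epsilon)L/\ell\rfloor,\qquad y=dL\ell^2.$$

Here $(dp(y)/20)^{n-1}=d^{-1+\epsilon+o(1)}$, so a tree is found with probability tending to one. The conditional mean of $D$ is $O(1/\ell)$. To bound $r_o$ and $Z$, we may replace their entries by iid copies of $X$.

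Truncating $d$ such copies at $dL$ changes none of them with probability $1-O(1/L)$. The truncated sum has mean $(1+o(1))\lambda$ and variance $O(d^2L)$. Thus $r_o\le(1+o(1))\lambda$.

Truncating the at most $nd$ entries of $Z$ at $z=nd\ell$ changes none of them with probability $1-O(1/\ell)$. After truncation, the mean of $Z$ is at most

$$d\big(Cnz+n^2m(z)^2\big)=O(d^2L^2/\ell)=o(\lambda^2).$$

Now (19) gives $\sigma_2\le(1+o(1))\lambda/\sqrt n$. Combine this with (22) and let $\epsilon\downarrow0$. We obtain $\sigma_2/(ad\sqrt{L\ell})\to1$ in probability. The claim on $\Delta(t)$ follows from (5). ∎

*Proof of (ii).* Let $x_{ij}=q_{ij}$ for $i\ne j$, and let the $x_{ii}$ be further independent copies of $X$. Put $s_i=\sum_jx_{ij}$ and $K_{ij}=x_{ij}/s_i$. Then

$$Q=\operatorname{diag}(s_i)(K-I).$$

We use [8, Theorem 2], which applies to positive iid weights with a regularly varying tail of index $-\alpha\in(-1,0)$. It implies that $K$ has a unique stationary law $\nu$ with probability tending to one. Moreover, for a suitable $C_\alpha$ and $k_0=\lceil C_\alpha\log d\rceil$,

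$$\max_i|e_i^TK^{k_0}-\nu|_1\to0\quad\text{in probability}.$$

Hence $\|K^k-\mathbf 1\nu\|_\infty\le2^{1-\lfloor k/k_0\rfloor}$ for all $k$. The sum of these bounds over $k\ge k_1:=\lceil\log^3d\rceil$ decays faster than any power of $d$.

We next bound the column sums for $k\le k_1$. Fix $j$, and run $n=\lceil\log d\rceil$ walks of $k$ steps. Given $K$, the walks are independent and start uniformly. Reveal them in turn.

Before each walk, let $A$ consist of $j$ and all states visited so far, so that $|A|\le n(k_1+1)$. Given the earlier walks, the rows of $K$ outside $A$ retain their original joint law. The probability of reaching $A$ depends only on those rows, so its conditional mean equals its unconditioned mean for the fixed set $A$. In an unconditioned environment, the position of a walk is uniform at each time, by symmetry. The next walk therefore reaches $A$ with probability at most $(k_1+1)|A|/d$.

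If all walks end at $j$, each must reach its set $A$. Consequently,

$$\mathbb E\Big(\sum_i(K^k)_{ij}\Big)^n\le\big(n(k_1+1)^2\big)^n.$$

Markov's inequality and a union bound give $\max_{k\le k_1}\|K^k\|_1\le e^3n(k_1+1)^2$. Combined with the mixing bound, this yields

$$\max_j\nu_j\le d^{-1+o(1)},\qquad\sum_{k\ge0}\|VK^k\|\le d^{o(1)}. \tag{23}$$

Fix a small $\epsilon>0$. The estimate $\mathbb P(s_i\le y)\le e^{-dp(y)}$ gives $\min_is_i\ge d^{1/\alpha-\epsilon}$. For $f\perp\mathbf 1$, telescoping gives $f=\sum_{k\ge0}VK^k(I-K)f$. By (23), $\sigma_2\ge d^{1/\alpha-2\epsilon}$.

Conversely, $m(y)=y^{1-\alpha+o(1)}$ and $\mathbb P(s_i>y)\le d\,m(y)/y$, so

$$\mathbb P(s_i>d^{1/\alpha+\epsilon})\le d^{-\alpha\epsilon+o(1)}. \tag{24}$$

The min–max principle for $QQ^T$ on $\operatorname{span}(e_1,e_2)$ gives $\sigma_2^2\le2r_1^2+2r_2^2$. Thus $\sigma_2\le2d^{1/\alpha+\epsilon}$.

By (24) and Markov's inequality, at most $d^{1-\alpha\epsilon/2}$ states have $s_i>d^{1/\alpha+\epsilon}$. By (23), their total $\nu$-mass tends to zero. Therefore

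$$\max_j\pi_j=\max_j\frac{\nu_j/s_j}{\sum_i\nu_i/s_i}\le d^{-1+3\epsilon},\qquad\beta^2\le d\max_j\pi_j\le d^{3\epsilon}.$$

Insert these bounds in (5) and let $\epsilon\downarrow0$. ∎
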